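# A Classification of Linearly Solvable Markov Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two kinds of finite zero-sum Markov games are known to have a linear Bellman equation: those that are linear in the value function, and those that are linear in its exponential. We determine what else is possible. We allow any continuous injective change of variables, into a space of any finite dimension, provided it works for every state cost. Under three hypotheses, none of which can be dropped, an undiscounted game is linearly solvable exactly when its Bellman operator is the product of an affine map and a linear image of a triangular polynomial map written in logarithmic coordinates. For nonsingular discounted games, only affine operators remain. For nonsingular ergodic KL control, we prove that no change of variables can remove the requirement that noise and control act in the same way. We also show that changing the control cost can remove it, which gives a new class of linearly solvable problems with actuator noise and no adversary.**

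## I. Introduction

The main obstacle in stochastic optimal control is the nonlinearity of the Bellman equation (BE). For *Linearly Solvable MDPs* (**LMDPs**) [1] and path-integral control [2], exponentiating the value function removes it. Dynamic programming then becomes a product of matrices, which is the source of both compositionality and path-integral formulas. The price is a strong modeling assumption: the controller must be able to produce every transition that the noise can produce.

Dvijotham and Todorov extended the theory twice. In [3] they used Rényi divergences as control costs, and asked whether the resulting family is the most general one possible. In [4] they introduced *Linearly Solvable Markov Games* (**LMGs**), which allow arbitrary noise by adding an adversary who exactly cancels the controller. These constructions produce only two types of Bellman operator, an expectation and a logarithm of an expected exponential. A cleverer substitution, mixing the values of different states or adding variables, could conceivably linearize many more problems.

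In this paper we answer the question of [3] for finite games that satisfy three regularity hypotheses. We assume no particular form for the actions, the control costs or the substitution. There are new linearly solvable problems, and Theorem 1 gives a normal form for all of them. The proof shows that the nonlinear part of the Bellman operator is an automorphism of a toric variety. We then specialize the result to discounted problems, average-cost problems and KL control.

## II. Background and Notation

### A. Notation

The state space $\mathcal X$ has $n$ elements, and value functions are vectors $v\in\mathbf R^n$. We write $\mathbf 1$ for the vector of ones and $m\cdot v$ for the value of a real or complex linear form. The functions $\exp$ and $\log$ act entrywise, $\mathbf N=\{0,1,\dots\}$, and $\xi^k=\prod_j\xi_j^{k_j}$.

### B. Markov Games

A zero-sum game with state costs $\ell_t$, control cost $c$ and discount factor $\gamma\in(0,1]$ has the Bellman-Isaacs equation
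$$v_t=\ell_t+T(v_{t+1}),\qquad T_x(v)=\inf_{u}\sup_{u_a}\big\{c(x,u,u_a)+\gamma\,\mathbb P(\cdot|x,u,u_a)\cdot v\big\}.\tag{1}$$
The action sets are arbitrary, and we assume that $T$ is finite. MDPs are the case with no adversary. The operator $T$ is monotone and satisfies $T(v+t\mathbf 1)=T(v)+\gamma t\mathbf 1$, so it is $\gamma$-Lipschitz in the sup norm. With passive transition matrix $\bar P$, the operators of [1], [3], [4] are
$$T(v)=\gamma\bar Pv\qquad\text{and}\qquad T(v)=\theta^{-1}\log(\bar Pe^{\theta v}).\tag{2}$$

We use three hypotheses.

- **(H1) Nonsingular:** $T(\mathbf R^n)$ has nonempty interior.
- **(H2) Unichain:** At some $v$, the Jacobian $DT(v)$ exists and is a stochastic matrix with a single recurrent class, which is aperiodic.
- **(H3) Bounded costs:** $T-\hat T$ is bounded for some positively homogeneous map $\hat T$. Necessarily $\hat T(v)=\lim_{t\to\infty}T(tv)/t$.

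The Jacobian is the transition matrix under optimal play, and (H1) holds if it is invertible at one point. Hypothesis (H3) holds whenever $c$ is bounded. It also holds for both operators in (2).

## III. All Linearly Solvable Markov Games

**Definition 1.** A game is *linearly solvable* if there are a continuous injective map $\Phi:\mathbf R^n\to\mathbf R^N$, called a *lift*, and matrices $A_\ell$ such that
$$\Phi(\ell+T(v))=A_\ell\,\Phi(v)\qquad\text{for all }\ell,v\in\mathbf R^n.$$

The dimension $N$ and the dependence of $A_\ell$ on $\ell$ are unrestricted. The operators (2) have the lifts $(v,1)$ and $e^{\theta v}$.

**Definition 2.** A *branching map* with *masses* $d_1,\dots,d_r\in\{1,2,\dots\}$ is a polynomial automorphism $P=(P_1,\dots,P_r)$ of $\mathbf C^r$ such that

- each $P_i$ has real coefficients and is positive on the open positive orthant;
- every monomial $\xi^k$ of $P_i$ satisfies $d\cdot k\le d_i$.

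The second condition implies that
$$P_i(\xi)=\sum_{j:\,d_j=d_i}M_{ij}\xi_j+(\text{a polynomial in variables of smaller mass}).\tag{3}$$
Set $M_{ij}=0$ when $d_i\neq d_j$. The Jacobian of $P$ is block triangular, so $M$ is invertible. Positivity gives $M\ge0$. As components of an automorphism, the $P_i$ are irreducible and pairwise non-proportional.

**Theorem 1.** *Let $\gamma=1$ and assume (H1)–(H3). The game is linearly solvable if and only if there are*

- *a decomposition $\mathbf R^n=Q\oplus Z$,*
- *a linear map $L:Z\to Z$ and a vector $b\in Z$,*
- *a branching map $P$ in $r\ge0$ variables, and*
- *a linear surjection $B:\mathbf R^r\to Q$ whose matrix, in some basis of $Q$, has entries in $\mathbf N$ and no zero column,*

*such that*
$$T(Bw+z)=B\log P(e^w)+Lz+b\qquad\text{for all }w\in\mathbf R^r,\ z\in Z.\tag{4}$$

*Proof:* Suppose (4) holds. Let $\Gamma$ be the finite set of linear forms $m$ on $Q$ with $B^\top m\in\mathbf N^r$ and $d\cdot B^\top m\le D$. For large $D$ it contains the coordinate forms of the given basis. The map
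$$\Phi(y+z)=\big((e^{m\cdot y})_{m\in\Gamma},\,z,\,1\big),\qquad y\in Q,\ z\in Z,$$
is then injective. Adding $\ell$ acts linearly on $\Phi$, so it suffices to show that $T$ does too.

For $m\in\Gamma$ and $k=B^\top m$, the $m$-th component of $\Phi(T(Bw+z))$ is $\prod_iP_i(e^w)^{k_i}$. This is a combination of terms $e^{k'\cdot w}$ with $k'\in\mathbf N^r$ and $d\cdot k'\le D$. It depends on $w$ only through $Bw$, so every $k'$ that occurs annihilates $\ker B$. Thus $k'=B^\top m'$ with $m'\in\Gamma$, as required.

For the converse, call a nonzero complex linear form $m$ *conserved* if
$$m\cdot T(v)=\zeta\,m\cdot v+\text{const},\qquad|\zeta|=1.$$
Suppose first that there is no conserved form. Lemmas 1–3 in the Appendix give a decomposition in which
$$T(y+z)=F(y)+Lz+g(y),$$
where $F$ maps $Q$ to $Q$ and $g:Q\to Z$ is a finite sum of exponentials. If $Q=0$ we are done. Otherwise Lemma 5 shows that $F(Bw)=B\log P(e^w)$ and that all the exponents in $g$ are real. Since $g$ is Lipschitz, it is constant. This proves (4).

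Now suppose $m$ is conserved. Then $m\,DT(v)=\zeta m$ at the point given by (H2). Hence $\zeta=1$ and $m$ is a multiple of the stationary distribution $\mu$ of $DT(v)$. Write $\mu\cdot T(v)=\mu\cdot v+a$.

The map $T'=T-a\mathbf 1$ preserves $\mu^\perp$. On that space it is nonexpansive, satisfies (H1) and (H3), and has the restriction of $\Phi$ as a lift. It has no conserved form, since extending one by zero on $\mathbf 1$ would give a conserved form of $T$ not proportional to $\mu$. The previous case therefore applies to $T'$. Adding $\mathbf R\mathbf 1$ to $Z$ gives (4). ■

### A. Interpretation of the Result

The value function splits into two parts that evolve independently. The part in $Z$ follows an affine recursion, as in an **LMG**. The part in $Q$ is a combination of fixed features, the columns of $B$, whose exponentiated weights follow $P$.

When $P$ has nonnegative coefficients, it is an unnormalized offspring generating function. A particle of type $i$ either changes type or splits into lighter particles, and the total mass never grows. One particle can therefore produce only finitely many populations, and the recursion is linear on the space of populations. **LMDPs** are the case in which nothing splits and each feature is supported on one state.

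### B. Implications

**Discounted Problems:** The operators of **LMGs** are the only nonsingular ones that can be linearized (Section IV-A).

**Average-Cost Problems:** If the average-cost BE is solvable for every state cost, splitting is impossible. The two mechanisms in (2) are then the only building blocks (Section IV-B).

**Noise and Control:** A nonsingular ergodic KL control problem with a nontrivial control is linearly solvable only if it has the operator of an **LMDP** (Section V).

**Modeling Power:** Every invertible actuator noise becomes linearly solvable under a suitable convex control cost (Section VI).

### C. Relationship to Previous Work

The converse results we know of fix the form of the substitution. If one scalar function is applied at every state, the two cases in (2) reflect the classical description of translation-invariant quasi-arithmetic means, given in multiplicative form in [5, Ch. III]. For diffusions, the exponential substitution works only when noise and control cost are matched [2], [6, App. C.2]. Neither fact says anything about other lifts.

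Linearly solvable general-sum games are constructed in [7] and [8]. The substitution in [8] mixes the values of different players before exponentiating. Section VI does the analogous thing with different states.

If $\ell$ is regarded as an input, Definition 1 asks for a common invariant subspace of a Koopman control family [9]. Systems whose lifted dynamics are additive in the input are characterized in [10]. That setting does not cover the lift of an **LMDP**, in which the cost acts multiplicatively.

Three ingredients of our proofs come from elsewhere. Lemma 1 adapts the classical theory of finite-dimensional translation-invariant spaces [11]. Lemma 4 is a form of the description of toric automorphisms due to Demazure [12], Cox [13], and Bruns and Gubeladze [14]. The link between average-cost solvability and fixed points of $\hat T$ is from [15].

## IV. Infinite Horizon Problems

### A. Discounted Cost

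**Theorem 2.** *Let $\gamma<1$ and assume only (H1). The game is linearly solvable if and only if $T(v)=b+\gamma\bar Pv$ for a vector $b$ and a stochastic matrix $\bar P$.*

*Proof:* An affine operator has the lift $(v,1)$. Conversely, a contraction has no conserved form, so Lemmas 1 and 2 apply, and we use their notation. A vector $\varphi$ of basis functions of $V$ satisfies $\varphi\circ T=A\varphi$ with $A$ invertible. Hence $\varphi(v)=A^{-k}\varphi(T^kv)$.

For some $k=O(\log(2+\|v\|))$, the point $T^kv$ is within distance one of the fixed point of $T$. So $\varphi$ grows at most polynomially, and every $m\in\Gamma$ is purely imaginary. Then $-m=\bar m\in\Gamma$, so $e_m$ and all $\sigma^je_m$ are units of $R$. Lemma 2(a) gives $m=0$.

By Lemma 2(b), $R$ is now the algebra of all polynomials. Thus $T$ is polynomial, and being Lipschitz it is affine. Monotonicity and $T(v+t\mathbf 1)=T(v)+\gamma t\mathbf 1$ give the stated form. ■

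Since $b$ can be absorbed into the state cost, these are exactly the operators of [4]. In particular, a nonsingular discounted **LMDP** with a nontrivial control has no lift of any dimension.

### B. Average Cost

**Theorem 3.** *Let $\gamma=1$ and assume (H1)–(H3). Suppose that $v+\lambda\mathbf 1=\ell+T(v)$ has a solution $(v,\lambda)$ for every $\ell$. Then the game is linearly solvable if and only if (4) holds with $P(\xi)=M\xi$.*

*Proof:* By Theorem 1, it suffices to show that $P$ in (4) is linear.

First, every fixed point $a$ of $\hat T$ lies in $\mathbf R\mathbf 1$. Let $C=\sup\|T-\hat T\|$ and take $\ell=sa$ with $s>0$. By induction, the $k$-th iterate of $\ell+T$ at $0$ is within $kC$ of $ksa$. The same iterate divided by $k$ tends to $\lambda\mathbf 1$. So $sa$ is within $C$ of $\mathbf R\mathbf 1$ for every $s$, which proves the claim.

Draw an edge $i\to j$ if $P_i$ involves $\xi_j$, and let $J$ range over the strongly connected components. Mass is constant on each component. The Jacobian of $P$ is block triangular with diagonal blocks $M_{JJ}$, so these blocks are invertible. Hence each $P_i$ contains a linear term from its own component. All its remaining terms are either of that kind or involve only lower components.

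Let $\delta>0$ be constant on components and increase sufficiently fast from lower to higher ones. Then $\log P(e^{t\delta})=t\delta+O(1)$ as $t\to\infty$, so $\hat T(B\delta)=B\delta$. Such $\delta$ fill an open subset of the span of the indicator vectors $\mathbf 1_J$. Therefore $B\mathbf 1_J\in\mathbf R\mathbf 1$ for every $J$.

Since $T$ commutes with adding constants,
$$B\log P(e^{w+t\mathbf 1_J})=B\log P(e^w)+tB\mathbf 1_J.$$
Let $k$ be the sum of the rows of the integer matrix of $B$, so that every $k_i$ is positive. The identity shows that $\prod_iP_i^{k_i}$ is homogeneous in the variables of $J$. Each factor $P_i$ is then homogeneous in them too. Its linear term shows that it has degree one in its own component and degree zero in the others. ■

## V. KL Control with Noisy Dynamics

Consider finitely many actions with arbitrary transition laws $p_{xu}$, a passive policy $\Pi^0>0$, and the control cost $\lambda_x\mathrm{KL}(\Pi\,\|\,\Pi^0(x))$ with $\lambda_x>0$. This is the noisy model of [4] with the usual KL cost and no adversary. Its operator is
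$$T_x(v)=-\lambda_x\log\sum_u\Pi^0(u|x)\exp(-p_{xu}\cdot v/\lambda_x).\tag{5}$$
The passive matrix is $\bar P=DT(0)$. Call a state $x$ *controlled* if the laws $p_{xu}$ are not all equal.

**Theorem 4.** *Let $\bar P$ be invertible, with a single recurrent class that is aperiodic and contains a controlled state.*

*(a) The problem is linearly solvable if and only if there are $\beta_x>0$ such that each $e^{-\beta_xT_x(v)}$ is a polynomial in the variables $e^{-\beta_{x'}v_{x'}}$.*

*(b) If $\bar P$ is irreducible, the problem is linearly solvable if and only if $T(v)=-\beta^{-1}\log(\bar Pe^{-\beta v})$ for some $\beta>0$. In that case, whenever $\bar P_{xx'}>0$, some action leads from $x$ to $x'$ with probability one.*

*Proof:* Replace $T(v)$ by $-T(-v)$ to remove the minus signs. Hypotheses (H1)–(H3) hold, with $\hat T_x(v)=\max_up_{xu}\cdot v$.

Suppose the polynomials in (a) exist. Since $T$ commutes with adding constants, each exponent $k$ of the $x$-th polynomial satisfies
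$$\beta\cdot k=\beta_x.\tag{6}$$
The finitely many monomials with $\beta\cdot k\le\max_x\beta_x$ then form a lift.

Conversely, assume (4). By (H1), $L$ is invertible. Let $\rho_i\in\mathbf R^n$ be the columns of $B$, and call $i$ *active* if $P_i$ is not a monomial.

*Step 1: active columns are nonnegative.* By (5), the function
$$e^{T_x(Bw)/\lambda_x}=\text{const}\cdot\prod_iP_i(e^w)^{\rho_i(x)/\lambda_x}$$
extends to an entire function of $w$. An active $P_i$ has a simple zero in $(\mathbf C^*)^r$ at which no other $P_j$ vanishes. On a generic complex line through a corresponding $w$, the logarithmic derivative has residue $\rho_i(x)/\lambda_x$. This is an order of vanishing, so $\rho_i(x)\ge0$.

*Step 2: choosing monomials gives stochastic matrices.* Taking limits in (4) gives, first for generic $w$ and then by continuity for all $w$,
$$\max_up_{xu}\cdot(Bw+z)=\sum_i\rho_i(x)\max_{k\in\operatorname{supp}P_i}k\cdot w+(Lz)_x.$$
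Choose one exponent $k^i$ from each $P_i$. By Step 1, replacing each maximum on the right by $k^i\cdot w$ gives a linear function bounded above by the left side. It is therefore a convex combination of the functions $p_{xu}\cdot(Bw+z)$. So there is a stochastic matrix $S$ with
$$S(Bw+z)=\sum_i(k^i\cdot w)\rho_i+Lz.$$

*Step 3: active columns live on single states.* Choose a permutation $\pi$ with $M_{i\pi(i)}\ne0$ for all $i$. Let $S$ correspond to the monomials $\xi_{\pi(i)}$. Then $S\rho_{\pi(i)}=\rho_i$, so $S$ is invertible.

Fix an active $i$. Each $\rho_j$ on its $\pi$-cycle is an image of $\rho_i$ under a power of $S$, and is therefore nonnegative. Change the choice in $P_i$ alone to another exponent $k$, and call the resulting matrix $S'$. By (3), $k_{\pi(i)}=0$. Hence $S'-S$ has range in $\mathbf R\rho_i$, and
$$S'\rho_{\pi(i)}=0,\qquad S'\rho_j=S\rho_j+k_j\rho_i\quad(j\ne\pi(i)).\tag{7}$$

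Since $S'\ge0$, its columns indexed by the support of $\rho_{\pi(i)}$ vanish. The corresponding columns of $S$ are multiples of $\rho_i$, so that support is a single state. An invertible nonnegative matrix cannot reduce the size of the support of a nonnegative vector. Thus every $\rho_j$ on the cycle is supported on a single state.

By (7), no other column of $B$ is a positive multiple of $\rho_{\pi(i)}$. Applying powers of $S$ gives the same statement for every column on the cycle.

*Step 4: these states exhaust $\mathcal X$.* Let $C$ be the union of the cycles containing an active index. Step 3 identifies $C$ with a set of states $\mathcal X_1$. For $x\notin\mathcal X_1$, the function $T_x$ is affine, with gradient equal to row $x$ of $S$. So $x$ is not controlled, and that row is its passive transition law. The row vanishes on $\mathcal X_1$, because $S$ permutes the $\rho_j$ with $j\in C$.

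The complement of $\mathcal X_1$ is thus a closed set of uncontrolled states, and by hypothesis it is empty. Write the columns indexed by $C$ as $\beta_x^{-1}$ times the unit vectors. Set $w_j=0$ for $j\notin C$. The $P_j$ with $j\notin C$ become constants, and (4) gives (a).

For (b), if $\bar P_{xx'}>0$ then variable $x'$ occurs in polynomial $x$, so $\beta_{x'}\le\beta_x$ by (6). Irreducibility makes $\beta$ constant, and (6) makes the polynomials linear. Differentiating at $0$ identifies their matrix as $\bar P$. Finally,
$$\max_up_{xu}\cdot v=\hat T_x(v)=\max\{v_{x'}:\bar P_{xx'}>0\},$$
so each of these point masses is one of the $p_{xu}$. ■

## VI. Linearly Solvable Control with Actuator Noise

Theorem 4 holds the control cost fixed. Theorem 1 suggests changing it so that the features are no longer single states. Let the controller choose a distribution $\Pi$ of an *intended* next state $j$. The actual next state is then drawn from row $j$ of an invertible stochastic matrix $S$. For a stochastic matrix $M$ with positive entries, put
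$$\eta=\max_x\sum_i\max\{-(S^{-1})_{xi},0\},\qquad\kappa=\max_{i,i',j,j'}\frac{M_{ij}M_{i'j'}}{M_{i'j}M_{ij'}}.$$

**Theorem 5.** *If $\eta(\kappa-1)\le1$, there are bounded convex control costs $c_x(\Pi)\ge0$ for which this MDP has the operator*
$$T(v)=-S^{-1}\log(Me^{-Sv}).$$
*Consequently $\xi_t=e^{-Sv_t}$ satisfies the linear BE*
$$\xi_t=\operatorname{diag}(e^{-S\ell_t})\,M\,\xi_{t+1}.$$
*Unless $S$ is a permutation matrix, $T$ has neither of the forms (2).*

*Proof:* Let $g_i(w)=\log(Me^w)_i$ and $G_x=\sum_i(S^{-1})_{xi}g_i$. The gradients $q_i=\nabla g_i(w)$ are probability vectors with $q_i\le\kappa q_{i'}$. The second derivative of $g_i$ in a direction $a$ is $\min_t\sum_jq_i(j)(a_j-t)^2$, so these derivatives also differ by a factor of at most $\kappa$.

The rows of $S^{-1}$ sum to one. For nonnegative numbers $h_i$ that differ by a factor of at most $\kappa$, we therefore have
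$$\sum_i(S^{-1})_{xi}h_i\ge\big(1-\eta(\kappa-1)\big)\min_ih_i\ge0.$$
Thus $G_x$ is convex. Also $G_x(0)=0$, and $G_x(w)-\max_jw_j$ is bounded. The convex conjugate $c_x$ of $G_x$ is consequently nonnegative, bounded on the simplex and infinite outside it. By duality,
$$\min_\Pi\{c_x(\Pi)+\Pi\cdot Sv\}=-G_x(-Sv),$$
which is the stated operator.

Finally, $\hat T_x(v)=\min_j(Sv)_j$. For the operators (2), $\hat T_x$ is linear or is a maximum or minimum of coordinates. The rows of $S$ are linearly independent, so this happens only when they are all unit vectors. ■

For $S=I$ the cost is $\mathrm{KL}(\Pi\|M_x)$. The condition holds for any positive $M$ if the noise is small, and for any invertible $S$ if the rows of $M$ are close to each other.

## VII. Examples

### A. A Problem That Branches

Let states 1 and 2 form an **LMDP** with $\lambda=1$. At state 3 let $\lambda_3=1/2$, with two actions of equal passive probability: stay, or move to 1 or 2 by a fair coin. The controller cannot influence the coin.

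In the variables $\xi=(e^{-v_1},e^{-v_2},e^{-2v_3})$, the third component of $T$ is $(\xi_3+\xi_1\xi_2)/2$. Hence $(\xi_1^2,\xi_1\xi_2,\xi_2^2,\xi_3)$ is a lift. This example shows that Theorem 4(b) needs irreducibility.

### B. The Hypotheses Are Needed

Every monotone map that commutes with adding constants has the form (1), since
$$T_x(v)=\min_w\max_{x'}\{T_x(w)-w_{x'}+v_{x'}\}.$$
An operator of the form (4) is analytic, and along each ray it equals an affine function plus $o(1)$. Each operator below is linearly solvable, satisfies two of the hypotheses, and lacks one of these two properties. We write $s=v_1-v_2$ and $a=(v_1+v_2)/2$.

| Fails | $T(v)$ | Lift |
|---|---|---|
| (H1) | $(\max_xv_x)\mathbf 1$ | $(v,\ \max_xv_x,\ 1)$ |
| (H2) | $\big(v_1,\ v_2,\ (v_1+v_2+v_3+\sin s)/3\big)$ | $(v,\ \sin s,\ \cos s,\ 1)$ |
| (H3) | $\big(a+s/4,\ a-s/4,\ \log(e^{v_3}+e^a(4+s^2))\big)$ | $(a,\ s,\ s^2,\ e^{v_3-a},\ 1)$ |

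## VIII. Conclusions

Under (H1)–(H3), we have described every finite Markov game whose Bellman equation can be linearized by a continuous, finite-dimensional change of variables that is independent of the state cost. The known families are not the most general ones. They can be multiplied together, mixed across states and made to branch, and nothing else is possible. With discounting, only the operators of **LMGs** remain. The classification does not cover games that violate the hypotheses, infinite state spaces or approximate lifts.

## IX. Appendix

Throughout, $T$ is a nonexpansive map of a finite-dimensional real normed space, written $\mathbf R^n$. It satisfies (H1), has a lift $\Phi$, and has no conserved form. Let $V$ be the complex span of $1$ and the components of $\Phi$. Put $\sigma f=f\circ T$ and $e_m(v)=e^{m\cdot v}$.

**Lemma 1.** *The space $V$ is translation invariant, and $\sigma$ is a bijection of $V$. Moreover*
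$$V=\bigoplus_{m\in\Gamma}e_mV_m,$$
*where $\Gamma\ni0$ is a finite set of complex linear forms and each $V_m$ is a space of polynomials containing $1$. The $V_m$ generate the algebra $\mathbf C[U]$ for some space $U$ of linear forms. Both $\Gamma$ and $U$ are closed under conjugation.*

*Proof:* Let $O\subset T(\mathbf R^n)$ be an open ball and let $(\varphi_k)$ be a basis of $V$. For $f\in V$, Definition 1 gives $f(\ell+T(v))=\sum_ka_k(\ell)\varphi_k(v)$. So the functions $f(\cdot+y)$, with $f\in V$ and $y\in O$, span a finite-dimensional space.

That space contains the span $W$ of the functions $\int f(\cdot+y)\chi(y)\,dy$ with $\chi\in C_c^\infty(O)$. The space $W$ consists of smooth functions and is closed under differentiation. The partial derivatives act on it as commuting matrices. Hence $W$ is translation invariant and consists of exponential polynomials. Letting $\chi$ tend to a point mass and translating back gives $V\subset W$.

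Let $V'\subset W$ be the span of all translates of $V$. Then $\sigma V'\subset V\subset V'$. An analytic function that vanishes on $O$ is zero, so $\sigma$ is injective on $V'$. Thus $\sigma V=V=V'$. The joint generalized eigenspaces of the derivatives give the decomposition. Each $V_m$ is nonzero and closed under differentiation, so it contains $1$.

Let $\mathcal P$ be the algebra generated by the $V_m$, and let $U$ be the set of linear forms in it. Suppose $p\in\mathcal P\setminus\mathbf C[U]$ has least degree. All its first derivatives lie in $\mathbf C[U]$. If a complex vector $a$ is annihilated by $U$, then $\partial_{a'}\partial_ap=\partial_a\partial_{a'}p=0$ for all $a'$, so $\partial_ap$ is constant. Hence $p$ is a linear form plus an element of $\mathbf C[U]$. That form lies in $\mathcal P$, and so in $U$, a contradiction. The last assertion holds because $\Phi$ is real. ■

Let $\Lambda$ be the additive group generated by $\Gamma$, and let $R$ be the algebra generated by $V$. Inverting the $e_m$ in $R$ gives $\mathcal E=\mathbf C[U][e_m:m\in\Lambda]$. Distinct exponentials are linearly independent over the polynomials. So $\mathcal E$ is a Laurent polynomial ring over $\mathbf C[U]$. It has unique factorization, and its units are the nonzero multiples of the $e_m$.

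The map $\sigma$ is an automorphism of $R$, and hence of its field of fractions. For $f\in\mathcal E$ we have $\sigma^jf=f\circ T^j$ everywhere, because $e_m\circ T^j$ never vanishes.

**Lemma 2.** *(a) If $m\in\Lambda$ and $\sigma^je_m$ is a unit of $\mathcal E$ for every $j\ge0$, then $m=0$.*

*(b) A $\mathbf Z$-basis of $\Lambda$ together with a basis of $U$ is a basis of all complex linear forms. Hence $\mathbf R^n=Q\oplus Z$, where $Q$ and $Z$ are the real annihilators of $U$ and $\Lambda$ respectively.*

*Proof:* (a) Write $\sigma^je_m=\text{const}\cdot e_{m_j}$. For some $h$, the function $e_m$ is a ratio of two elements of $V^h$, the span of $h$-fold products from $V$. This space is finite-dimensional and $\sigma$-invariant. Each $m_j$ is a difference of two of its exponents, so the $m_j$ take finitely many values. Since $\sigma$ is injective, they are periodic, say with period $k$.

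By continuity, $m_j\cdot T(v)=m_{j+1}\cdot v+\text{const}$. For each $\zeta$ with $\zeta^k=1$, the form $\sum_{j<k}\zeta^{-j}m_j$ is therefore conserved or zero. All these forms must vanish, and their sum is $km$.

(b) The forms in $\Lambda$ and $U$ span all linear forms. Otherwise they would annihilate a nonzero real vector, and $\Phi$ would not be injective.

Let $p\in\mathcal E$ be irreducible. We claim that $p\nmid\partial p$ for some partial derivative $\partial$. Differentiation does not raise the top degree in any variable of $\mathcal E$, and does not lower the bottom degree in any Laurent variable. So $p\mid\partial p$ forces $\partial p/p$ to be constant. If this held for every $\partial$, then $p$ would be an exponential and hence a unit.

Now let $(m_k)$ be a $\mathbf Z$-basis of $\Lambda$ and suppose $\sum_kc_km_k=u\in U$. With $f_k=\sigma^je_{m_k}$, we get
$$\sum_kc_k\frac{\partial f_k}{f_k}=\partial(\sigma^ju).$$
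Choose $\partial$ with $p\nmid\partial p$. At $p$, the right side has either no pole or a pole of order at least two. The left side has a simple pole unless $\sum_kc_k\operatorname{ord}_pf_k=0$. So this sum vanishes for all $p$ and $j$.

These equations in $c$ have integer coefficients. A nonzero solution would give a nonzero integer solution, contradicting (a). Hence $c=0$. ■

From now on we also assume (H3). Let $V_0$ be the span of the $e_m$ with $m\in\Gamma$, and let $R_0$ be the algebra it generates.

**Lemma 3.** *We have $\sigma V_0=V_0$, and*
$$T(y+z)=F(y)+Lz+g(y)\qquad(y\in Q,\ z\in Z).$$
*Here $F:Q\to Q$ is nonexpansive for the quotient norm, $L:Z\to Z$ is linear and invertible, and the components of $g:Q\to Z$ are linear combinations of the $e_m$, $m\in\Lambda$.*

*Proof:* Let $m\in\Gamma$ and $a\in Z$. Since $\sigma e_m\in V$, the function $t\mapsto e_m(T(v+ta))$ is a polynomial. By (H3), its modulus is within constant factors of $\exp(t\operatorname{Re}m\cdot\hat T(a))$ as $t\to+\infty$. So it is constant.

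It follows that $\sigma V_0=V_0$ and that the $Q$-component of $T(y+z)$ is a function $F(y)$. Taking the infimum over $z$ in $\|T(y+z)-T(y')\|\le\|y-y'+z\|$ shows that $F$ is nonexpansive.

For $u\in U$, choose $e_m\in R_0$ with $e_mu\in R$. Then $u\cdot T=\sigma(e_mu)/\sigma e_m$ is polynomial in $z$. Since $T$ is Lipschitz, its $Z$-component has the form $L(y)z+g(y)$. The Lipschitz bound in $y$ is uniform in $z$, so $L$ is constant. If $L$ were singular, $T(\mathbf R^n)$ would have measure zero, contrary to (H1).

Let $f=\sigma^{-1}(e_mu)\in R$. On $Q$ it agrees with some $f_0\in R_0$. Evaluating $f\circ T=e_mu$ at $y-L^{-1}g(y)$ gives
$$(\sigma f_0)(y)=-e_m(y)\;u\cdot L^{-1}g(y).$$
Since $\sigma f_0\in R_0$, the assertion about $g$ follows. ■

In the last two lemmas, $q=\dim Q\ge1$. We use the following standard facts [16]. Let $X$ be the normalization of the projective variety parametrized by the monomials $(e_m)_{m\in\Gamma}$.

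- $X$ is a toric variety with character lattice $\Lambda$.
- The prime divisors $D_1,\dots,D_s$ outside its torus correspond to the facets of the convex hull of $\Gamma$ in $\Lambda\otimes\mathbf R$.
- If $\nu_j:\Lambda\to\mathbf Z$ is the primitive inner normal of facet $j$, then the order of a Laurent polynomial along $D_j$ is the minimum of $\nu_j$ over its exponents.
- Intersecting with $q-1$ hyperplane classes gives each prime divisor a positive integer degree, and principal divisors have degree zero.

Put $d_j=\deg D_j$. Number the facets so that those containing $0$ are $1,\dots,r$, and write $\nu=(\nu_1,\dots,\nu_r)$. These normals are nonnegative on $\Gamma$.

**Lemma 4.** *The map $\nu:\Lambda\to\mathbf Z^r$ is injective. Let $\iota$ be the resulting embedding of function fields, $\iota e_m=\xi^{\nu(m)}$. There is a polynomial automorphism $P$ of $\mathbf C^r$ such that every monomial $\xi^k$ of $P_i$ has $d\cdot k\le d_i$, and*
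$$\iota\sigma e_m=\prod_iP_i^{\nu_i(m)}\qquad(m\in\Lambda).\tag{8}$$

*Proof:* The map $\sigma$ acts linearly on $V_0$ and preserves all polynomial relations. It therefore induces an automorphism $\tau$ of $X$ with $\tau^*=\sigma$, and $\tau$ preserves degrees. Since $\sigma1=1$, it also preserves the hyperplane section at infinity, whose support is $\bigcup_{j>r}D_j$. Let $Y$ be the complement of that set.

If $\nu(m)=0$, then $e_m$ has no zeros or poles on $Y$. Neither does any $\sigma^je_m$, so $m=0$ by Lemma 2(a).

We attach a polynomial $P_E$ to each prime divisor $E$ of $Y$. For $E=D_j$, take $\xi_j$. Otherwise $E$ is defined in the torus by an irreducible Laurent polynomial $p$. Put $a_j=\operatorname{ord}_{D_j}p$ and
$$P_E=\iota(p)\prod_{j\le r}\xi_j^{-a_j}.$$
The divisors of $p$ and $e_m$ have degree zero. So for each exponent $m$ of $p$,
$$\sum_{j\le r}d_j(\nu_j(m)-a_j)\le\sum_{j\le s}d_j(\nu_j(m)-a_j)=\deg E.$$
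Thus $P_E$ has weighted degree at most $\deg E$. Factoring a nonzero rational function $f$ into irreducible Laurent polynomials gives
$$\iota f=\text{const}\cdot\prod_EP_E^{\operatorname{ord}_Ef}.\tag{9}$$

Set $P_i=P_{\tau^{-1}D_i}$. It has the required degree, and (9) gives (8) up to a character $\Lambda\to\mathbf C^*$. This character extends to $\mathbf Z^r$, so rescaling the $P_i$ removes it.

Let $\psi$ be the substitution $\xi_i\mapsto P_i$. By (8), $\psi\iota=\iota\sigma$ on Laurent polynomials. Fix $j\le r$ and let $E=\tau D_j$. If $E=D_i$, then $P_i$ is a multiple of $\xi_j$. Otherwise take $p$ and $a_i$ as above. Then (9) gives
$$\psi(P_E)\prod_{i\le r}P_i^{a_i}=\iota\sigma p=\text{const}\cdot\xi_j\prod_{i\le r}P_i^{a_i}.$$
In both cases $\xi_j$ lies in the image of $\psi$. A surjective endomorphism of a polynomial ring in finitely many variables is an automorphism. ■

**Lemma 5.** *All forms in $\Lambda$ are real, and $F(Bw)=B\log P(e^w)$ with $B$ and $P$ as in Theorem 1.*

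*Proof:* *Step 1: real coordinates.* Conjugation is an automorphism of $\Lambda$ that preserves $\Gamma$. It gives an involution $i\mapsto\bar i$ of $\{1,\dots,r\}$ with $\nu_{\bar i}(m)=\nu_i(\bar m)$ and $d_{\bar i}=d_i$. By Lemma 2(b), there are $\rho_i\in Q\otimes\mathbf C$ with $m\cdot\rho_i=\nu_i(m)$. They span $Q\otimes\mathbf C$, and $\rho_{\bar i}=\bar\rho_i$. Put
$$\mathcal W=\{w\in\mathbf C^r:w_{\bar i}=\bar w_i\},\qquad\Omega=\exp\mathcal W,\qquad Bw=\sum_iw_i\rho_i.$$
Then $B\mathcal W=Q$, and $f(Bw)=(\iota f)(e^w)$ for every Laurent polynomial $f$.

Let $P_i^*$ be obtained from $P_i$ by conjugating the coefficients and replacing each $\xi_j$ by $\xi_{\bar j}$. Since $\sigma$ commutes with conjugation, (8) gives
$$\prod_i(P_i^*)^{\nu_i(m)}=\prod_iP_{\bar i}^{\nu_i(m)}.$$
The $\nu_i$ are distinct and nonzero, so unique factorization shows that $P_i^*$ is proportional to $P_{\bar i}$. Rescale so that $P_i^*=P_{\bar i}$. Equation (8) still holds up to constants.

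For $m\in\Gamma$, the exponents in (8) are nonnegative and the left side has no zero on $\Omega$. Each $\nu_i$ is positive somewhere on $\Gamma$, so no $P_i$ vanishes on $\Omega$. When $i=\bar i$, choose the sign of $P_i$ to make it positive there.

There is then a smooth $\Psi:\mathcal W\to\mathcal W$ with $e^{\Psi(w)}=P(e^w)$. By (8), $F(Bw)-B\Psi(w)$ is a constant in $Q=B\mathcal W$. After one more rescaling,
$$F(Bw)=B\Psi(w).\tag{10}$$

*Step 2: non-real variables are permuted.* Let $I$ contain one index from each pair $i\ne\bar i$, and suppose $I$ is nonempty. The map $P$ has the form (3), with $M$ complex and invertible. If $i=\bar i$, then $P_i$ cannot involve a non-real variable of the same mass, since it would change sign on $\Omega$. So for each mass, the block of $M$ on the non-real indices is invertible.

Fix $i\in I$. Freeze, at a point of $\Omega$, all variables except the non-real ones of mass $d_i$. Then $P_i$ is a real-affine map onto $\mathbf C$ of the variables $\xi_j$ with $j\in I$ and $d_j=d_i$. Its zero set is an affine subspace of real codimension two. This subspace lies in the union of the hyperplanes $\xi_j=0$, so it equals one of them.

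The linear part does not depend on the frozen variables, so neither does this index $j=\pi(i)$. Hence, on $\Omega$,
$$P_i=\alpha_i\xi_{\pi(i)}+\beta_i\bar\xi_{\pi(i)},\qquad|\alpha_i|\ne|\beta_i|.$$
Invertibility makes $\pi$ a permutation of $I$. With $\theta_j=\operatorname{Im}w_j$, we get
$$\operatorname{Im}\Psi_i(w)=\varepsilon_i\theta_{\pi(i)}+h_i(\theta_{\pi(i)}),$$
where $\varepsilon_i=\pm1$ and $h_i$ is smooth and $2\pi$-periodic.

*Step 3: this produces a conserved form.* Let $H$ be the space of real linear forms on $Q$ that annihilate every $\operatorname{Re}\rho_i$. It contains $\operatorname{Im}m$ for each $m\in\Lambda$, because $(m-\bar m)\cdot(\rho_i+\rho_{\bar i})=0$. As $I$ is nonempty, $H\ne0$.

Put $b_i=-2\operatorname{Im}\rho_i$. A form $\phi\in H$ is determined by the numbers $\phi\cdot b_i$ with $i\in I$, and (10) gives
$$\phi\cdot F(Bw)=\sum_{i\in I}(\phi\cdot b_i)\big(\varepsilon_i\theta_{\pi(i)}+h_i(\theta_{\pi(i)})\big).$$
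So the gradient $\phi\,DF(Bw)$ lies in $H$ and is a periodic function of $\theta$ alone. Let $K\phi$ be its average over a period. Then $(K\phi)\cdot b_{\pi(i)}=\varepsilon_i\,\phi\cdot b_i$, so the linear map $K$ has finite order.

Since $F$ is nonexpansive, $\|\phi\,DF\|\le\|\phi\|$ in the dual norm. Thus $K$ is nonexpansive, and having finite order it is an isometry. Let $\phi$ be an extreme point of the unit ball of $H$. Then $K\phi$ is also extreme, and it is an average of the points $\phi\,DF$ of that ball. Hence $\phi\,DF\equiv K\phi$.

Extreme points span $H$, so $\phi\cdot F(y)=(K\phi)\cdot y+\text{const}$ for every $\phi\in H$. A complex eigenvector of $K$, extended by zero on $Z$, is then a conserved form of $T$. This is a contradiction.

So $I$ is empty. Since $\nu$ is injective, every $m\in\Lambda$ is real. Now $\mathcal W=\mathbf R^r$, the map $P$ is a branching map, and $\Psi(w)=\log P(e^w)$. Finally, choose coordinate forms on $Q$ from $\Gamma$. In these coordinates the entries of $B$ are the numbers $\nu_i(m)\in\mathbf N$, and no column is zero. ■
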